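\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\large\bf AN ITERATED MODULUS OF CONTINUITY FOR LINEAR}
\vspace{2pt}
\centerline{\large\bf FUNCTIONALS OF SHAPE-CONSTRAINED AND H\"OLDER FRONTIERS}
\vspace{2pt}
\centerline{\large\bf WITH APPLICATION TO SECTIONS OF STAR-SHAPED SUPPORTS}
\vspace{.6cm}

\begin{quotation}
\noindent{\it Abstract:}
We study the shortest fixed-length confidence interval for a linear functional of the frontier of a Poisson or empirical point process of size $n$. The intensity is known up to a constant factor, bounded, and bounded away from zero near the frontier. The Hellinger modulus of continuity, which solves this problem in convex statistical models, gives the wrong order here. We replace it by a modulus computed in two stages. Consider any bounded convex class of frontiers which is stable under minima and supported from above by $N$ brackets of size $1/n$. The new modulus gives the optimal length within a factor $C\sqrt{\log(eN)}$, for every linear functional and every error probability between $e^{-n/C}$ and $1/10$. Monotone, Lipschitz and concave Lipschitz frontiers are covered, with $\log N=O(\log n)$. For H\"older balls of any order on the sphere, the same formula holds without the logarithm. We deduce the minimax rates for the volumes of central sections of smooth star-shaped supports.
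\end{quotation}

\section{Introduction}

Random points are observed in a set
\[
S=\{(x,y)\in E\times\R:\ 0\le y\le f(x)\},
\]
and a confidence interval is wanted for a linear functional $T(f)$ of the unknown frontier: its value at a point, a weighted mean, or the volume of a section of $S$. The model goes back to Geffroy~(1964). It is used in efficiency analysis (Deprins {\it et al}~(1984)) and in image reconstruction (Korostelev and Tsybakov~(1993)). Girard and Menneteau~(2011) consider intensities known up to a constant factor, which include homogeneous processes on star-shaped sets. They derive Gaussian confidence intervals and a moderate deviations principle for smoothed extreme values, and propose the latter as a tool for computing efficiencies in the sense of Kallenberg~(1983). An efficiency needs a benchmark. Given a functional, a class of frontiers and an error probability, how short can an interval be?

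In convex statistical models one formula answers this question for all linear functionals. The optimal length is, up to a constant, the largest change of the functional between two parameters which are close in Hellinger distance (Donoho and Liu~(1991), Donoho~(1994), Juditsky and Nemirovski~(2009)). A convex set of frontiers is not a convex set of intensities, and the formula fails. For the area under a Lipschitz curve it predicts $n^{-1}$, whereas the minimax rate is $n^{-3/4}$.

Frontier functionals have therefore been studied one at a time. Volumes and integrals against a fixed weight are treated by Korostelev and Tsybakov~(1993), Gayraud~(1997), Rei\ss\ and Selk~(2017) and Rei\ss\ and Wahl~(2019) for H\"older frontiers, by Baldin and Rei\ss~(2016) for convex sets, and by Arias-Castro {\it et al}~(2016) under a rolling condition. Baldin~(2017) and Last and Molchanov~(2022) construct unbiased estimators from general hulls. The lower bounds in this literature use bumps on disjoint cells, designed for the class at hand. To our knowledge, no result describes the optimal accuracy for an arbitrary functional, even over one H\"older ball.

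We give such a description. The Hellinger modulus is first applied to each point evaluation, which defines a depth $\delta_f(x)$ below the frontier. A second modulus is then computed, in which a perturbation $g$ costs $n\int g^2/(\delta_f+|g|)$ in place of $n\int|g|$. For convex classes which are stable under minima and satisfy a bracketing condition, this iterated modulus gives the optimal length up to the square root of a logarithm. The result is non-asymptotic and covers exponentially small error probabilities. The main step is a lower bound: a random frontier, built from arbitrary overlapping dents, hides every perturbation of small cost.

The model and the estimators are described in section~\ref{estima}, and the general result is stated in section~\ref{main}. Section~\ref{star} treats smooth star-shaped supports, for which no logarithm is lost, and gives rates for sections. All proofs are in section~\ref{proofs}.

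\section{Estimators of linear functionals}
\label{estima}

Let $(E,\mathcal E,\nu)$ be a probability space, and fix $0<A<B$ and $K\ge1$. The frontier belongs to a known non-empty class $\F$ of measurable functions $E\to[A,B]$. We observe a point process with mean measure
\[
n\,c\,\varphi(x,y)\,\one_S(x,y)\,\nu(dx)\,dy .
\]
The measurable function $\varphi\ge 0$ is known and satisfies

\smallskip
\noindent$(\Phi)$ $\varphi\le K$ on $E\times[0,B]$, and $\varphi\ge1/K$ on $E\times[A/2,B]$.
\smallskip

\noindent This is assumed throughout. All results hold in both of the following situations:\\
(P) the process is Poisson and $c\in[1/K,K]$ is unknown;\\
(E) the process is an $n$-sample, so that $c$ is the unknown normalizing constant.

Let $T$ be any linear functional on the span of $\F$. No continuity is required. For $0<\alpha<1$, the optimal half-length of a confidence interval is
\[
r_n(T,\alpha)=\inf\Big\{r\ge0:\ \exists\,\hat T,\ \sup_{f,c}P\big(|\hat T-T(f)|>r\big)\le\alpha\Big\}.
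\]
Estimators may be randomized and may depend on $\alpha$. We write $\ell=\log(1/\alpha)$.

The squared Hellinger distance between the homogeneous intensities with frontiers $f$ and $f'$ is $n\int|f-f'|\,d\nu$. Define the {\it depth} of $f$ at $x$ by
\begin{equation}
\label{depth}
\delta_f(x)=\sup\Big\{f(x)-f'(x):\ f'\in\F,\ n\int|f-f'|\,d\nu\le1\Big\}.
\end{equation}
For concave frontiers, this is essentially the thickness of the wet part studied by B\'ar\'any and Larman~(1988). The {\it iterated modulus} of $T$ is
\begin{equation}
\label{modulus}
\omega_n(T,\ell)=\sup\Big\{T(f_1-f_0):\ f,f_0,f_1\in\F,\ \
n\int\frac{(f_1-f_0)^2}{\delta_f+|f_1-f_0|}\,d\nu\le\ell\Big\}.
\end{equation}
Here $0/0=0$, and the integral is an outer integral if $\delta_f$ is not measurable. Replacing $\delta_f$ by $0$ gives back the Hellinger modulus. Since
\begin{equation}
\label{huber}
\tfrac12\min(|g|,g^2/\delta)\le\frac{g^2}{\delta+|g|}\le\min(|g|,g^2/\delta),
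\end{equation}
perturbations smaller than the depth have a quadratic cost, as in a regression model, and larger ones have a linear cost.

The data will be thinned into independent Poisson processes with a constant intensity $s$ of order $n$. Suppose that the first one provides a function $\hat f\le f$, and denote the second one by $(X_i',Y_i')$. Given a bounded weight $w$ and a number $t_0$, put
\begin{equation}
\label{est}
\hat T=t_0+\int w\hat f\,d\nu+\frac1s\sum_iw(X_i')\,\one\{Y_i'>\hat f(X_i')\}.
\end{equation}
This bias correction by counting is that of Gayraud~(1997), Arias-Castro {\it et al}~(2016) and Rei\ss\ and Selk~(2017). We choose $w$ by duality from~(\ref{modulus}), as Donoho~(1994) does for Gaussian noise.

\section{Main results}
\label{main}

The assumptions on the class are the following.

\smallskip
\noindent(H.1) $\F$ is convex.

\noindent(H.2) If $f,f'\in\F$, then $f\wedge f'\in\F$.

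\noindent(H.3) There are functions $b_1,\dots,b_N\in\F$ and measurable functions $b_j'\ge b_j$, with $n\int(b_j'-b_j)\,d\nu\le1$, such that for all $f\in\F$ and $x\in E$ some $j$ satisfies
\[
f\le b_j'\ \mbox{ on }E\qquad\mbox{and}\qquad b_j(x)\le f(x).
\]

Assumption (H.2) says that the supports are stable under intersection. Assumption (H.3) is much weaker than an entropy bound on $\F$, because only functions touching the frontiers from above have to be bracketed. Under (H.3), a sample $(X_i,Y_i)$ gives the envelope
\begin{equation}
\label{env}
\hat f=\min_{j\in J}b_j,\qquad J=\{j:\ Y_i\le b_j'(X_i)\mbox{ for all }i\},
\end{equation}
and $\hat f\le f$ everywhere.

Here are three examples, with values in $[A,B]$ and $\nu$ uniform on a cube. In each we give a member of $\F$ which touches $f$ from above at $x_0$.
\begin{itemize}
\item Frontiers with $|f(x)-f(x')|\le L|x-x'|^\beta$, $\beta\le1$: take $B\wedge(f(x_0)+L|x-x_0|^\beta)$.
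\item Coordinatewise non-decreasing frontiers: take the function equal to $f(x_0)$ on $\{x\le x_0\}$ and to $B$ elsewhere.
\item Concave $L$-Lipschitz frontiers, with or without monotonicity: take the minimum of $B$ and a supporting affine function.
\end{itemize}
These touching functions have finitely many bounded parameters. Cut the parameter set into boxes of side $n^{-C}$, and let $b_j$ and $b_j'$ be the infimum and the supremum over a box. Then (H.1)--(H.3) hold with $\log N=O(\log n)$.

\begin{theorem}
\label{thmain}
There is a constant $C$, depending only on $A$, $B$ and $K$, with the following property. Under {\rm(H.1)--(H.3)}, for every linear functional $T$ and every $\alpha\in[e^{-n/C},1/10]$,
\[
\frac{\omega_n(T,\ell)}{C\sqrt{\log(eN)}}\ \le\ r_n(T,\alpha)\ \le\ C\sqrt{\log(eN)}\;\omega_n(T,\ell).
\]
When the modulus is finite, the upper bound is attained by an estimator of the form {\rm(\ref{est}), (\ref{env})}.
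\end{theorem}

The space $E$, its dimension and the measure $\nu$ are arbitrary, and $T$, $\F$ and $\alpha$ may vary with $n$. Taking $\ell\to\infty$ gives the best accuracy in the moderate deviations regime, within the stated factor.

The lower bound rests on the next proposition. Given bounded measurable functions $\psi_1,\dots,\psi_N\ge0$, called dents, let $M\ge1$ bound the number of them which are non-zero at any one point, and put
\begin{equation}
\label{dents}
\sigma=\max_j\psi_j,\qquad \Psi_\xi=\max_j(\psi_j-\xi_j\sigma),\qquad\xi\in[0,1]^N.
\end{equation}
Note that $0\le\Psi_\xi\le\sigma$. Define also
\[
\mathcal I(g)=\int\min\Big(|g|,\ \frac{g^2\log(eM)}{\sigma}\Big)d\nu,
\]
where the minimum is $|g|$ if $\sigma=0$. Let $P_F$ be the law of the Poisson process with mean measure $s\,\one\{0\le y\le F(x)\}\nu(dx)dy$.

\begin{proposition}
\label{mask}
Let $\nu$ be any finite measure, and suppose that $s\int\psi_j\,d\nu\le1/2$ for all $j$. Let $u$ and $g$ be bounded and measurable, with $u\ge\sigma+|g|$. There is a probability $\pi$ on $[0,1]^N$ such that the mixtures $Q_\pm=\int P_{u-\Psi_\xi\pm g}\,\pi(d\xi)$ satisfy
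\[
\int\sqrt{dQ_+\,dQ_-}\ \ge\ \exp\big(-2200\,s\,\mathcal I(g)\big).
\]
\end{proposition}

The function $g$ need not be related to the dents. In particular it may live on a much finer scale, as it does for sections.

\begin{remark}
\rm Neither (H.2) nor a dependence on $N$ can be dispensed with. Take $T(f)=\int f\,d\nu$, $\varphi=1$ and $\alpha=1/10$. In both classes below, the largest ordinate estimates $T(f)$ at rate $1/n$, while constant perturbations show that $\omega_n\ge n^{-1/2}/2$ for large $n$.

(a) Let $I_1,\dots,I_n$ be an equiprobable partition of $E$. Let $\F$ consist of the functions $a-\sum a_i\one_{I_i}$ with $a\in[2,3]$, $a_i\ge0$ and $\sum a_i\le1$. Then (H.1) holds, (H.3) holds with $N=O(n^3)$, and $\delta_f\ge1$ for constant $f$.

(b) Let $\F$ consist of the $1$-Lipschitz functions from $\{0,1\}^{n^4}$ to $[1,2]$, for the normalized Hamming distance and the uniform measure. Then (H.1)--(H.3) hold for some $N$, and $\delta_f\ge1/4$ for $f=2$ and large $n$. By the Efron--Stein inequality, every $f\in\F$ is within $n^{-2}$ of a constant in $L^1(\nu)$.
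\end{remark}

\section{Star-shaped and convex supports}
\label{star}

We write $m=d-1\ge1$. In this section, constants depend only on $A,B,K,L,\beta$ and $d$, and $\asymp$ denotes equality up to such constants.

\subsection{Smooth star-shaped supports}

Let $E$ be the unit sphere of $\R^d$ and $\nu$ its uniform probability. For $\beta>0$, let $\|\cdot\|_\beta\ge\|\cdot\|_\infty$ be the H\"older norm in a fixed finite atlas, with Lipschitz derivatives of order $\beta-1$ when $\beta$ is an integer. Given $L>0$ and a continuous $\bar f$ with $A+L\le\bar f\le B-L$, consider
\begin{equation}
\label{ball}
\F=\{f:\ \|f-\bar f\|_\beta\le L\},\qquad\delta_n=n^{-\beta/(\beta+m)}.
\end{equation}
For $\beta>1$ this class does not satisfy (H.2). Nevertheless the iterated modulus gives the exact order.

\begin{theorem}
\label{thholder}
For the class {\rm(\ref{ball})}, $\sup_{f}\delta_f(x)\asymp\delta_{\bar f}(x)\asymp\delta_n$ uniformly in $x$, and
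\[
r_n(T,\alpha)\asymp\omega_n(T,\ell)
\]
uniformly over all linear functionals $T$ and all $\alpha\in[e^{-n/C},1/10]$.
\end{theorem}

Consider now a homogeneous process on a set which is star-shaped about the origin, and a subspace $H$ of dimension $k+1$, where $0\le k\le m$. Take as ordinate the radius raised to the power $k+1$, so that $f$ is this power of the radial function. Then $\varphi(x,y)=y^{d/(k+1)-1}$ satisfies $(\Phi)$. The volume of the section of the support by $H$ is a constant multiple of $T_k(f)$, the mean of $f$ over $E\cap H$.

\begin{corollary}
\label{corstar}
Let $q=m-k$. For the class {\rm(\ref{ball})} and $\alpha\in[e^{-n/C},1/10]$,
\begin{equation}
\label{rate}
r_n(T_k,\alpha)\asymp\max\Big\{\Big(\frac{\ell\,\delta_n}{n}\Big)^{\beta/(2\beta+q)},\ \Big(\frac\ell n\Big)^{\beta/(\beta+q)}\Big\}.
\end{equation}
\end{corollary}

At a fixed level, $k=0$ and $k=m$ give the classical rates for a point value and for the volume. The intermediate rates appear to be new. For instance, when $d=3$ and $\beta=2$, the area of a plane section has the minimax rate $n^{-3/5}$. The pointwise rate is then $n^{-1/2}$, and the Hellinger modulus is $n^{-2/3}$. The two terms in~(\ref{rate}) cross at $\ell=n^{k/(\beta+m)}$, and the Hellinger modulus has the correct order from this point on.

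\subsection{Concave frontiers}

Let $\nu$ be uniform on $E=[-1,1]^m$, and let $\F$ consist of the concave $L$-Lipschitz functions $E\to[A,B]$. Write $x=(x',x'')\in\R^k\times\R^q$ and $T_k(f)=\int_{[-1,1]^k}f(x',0)\,dx'$.

\begin{corollary}
\label{corconc}
For $\alpha\in[e^{-n/C},1/10]$, the modulus $\omega_n(T_k,\ell)$ is of the order of the right-hand side of {\rm(\ref{rate})}, with $\beta=1$ and $\delta_n=n^{-2/(2+2q+k)}$. The half-length $r_n(T_k,\alpha)$ is within a factor $C\sqrt{\log n}$ of this quantity.
\end{corollary}

At a fixed level, $k=m$ gives the exponent $(d+3)/(2d+2)$ of Gayraud~(1997) and Baldin and Rei\ss~(2016). For a plane section in $\R^3$ the exponent is $7/15$. We have not determined whether the logarithmic factor can be removed for all functionals of concave or monotone frontiers.

\section{Proofs}
\label{proofs}

We use thinning, superposition and Mecke's formula (Last and Penrose~(2017)). The latter states that a Poisson process $\eta$ with finite mean measure $\mu$ satisfies
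\[
\Ex\sum_{z\in\eta}\phi(z,\eta\setminus\{z\})=\int\Ex\,\phi(z,\eta)\,\mu(dz)\qquad\mbox{for all }\phi\ge0.
\]
We also use Bernstein's inequality (see Reynaud-Bouret~(2003)): for bounded $\phi$, with probability at least $1-2e^{-t}$,
\begin{equation}
\label{bern}
\Big|\sum_{z\in\eta}\phi(z)-\int\phi\,d\mu\Big|\le\Big(2t\int\phi^2d\mu\Big)^{1/2}+\frac t3\|\phi\|_\infty .
\end{equation}
The value of $C$ may change from line to line.

\subsection{Proof of the results of section~\ref{main}}

1. We first reduce the problem to a constant known intensity. Let $r^0_s(T,\alpha)$ be the optimal half-length when the observation has the law $P_f$, with known intensity $s$.

\begin{lemma}
\label{reduce}
There is $C_1=C_1(A,B,K)\ge2$ such that, for $e^{-n/C_1}\le\alpha\le1/10$,
\[
r^0_{C_1n}(T,1.1\alpha)\le r_n(T,\alpha)\le r^0_{n/C_1}(T,\alpha^{C_1}).
\]
\end{lemma}

\begin{proof}
A process of intensity $C_1n$ can be thinned to the intensity $(C_1n/K)\varphi$. In situation (P), thin it further to obtain $c=1$. In situation (E), its mean number of points exceeds $8n$ if $C_1$ is large. It then has at least $n$ points, except with probability $e^{-n}\le\alpha/10$, and $n$ of them chosen at random form the required sample. This proves the first inequality.

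For the second one, in situation (E) we keep a Poisson number of observations with mean $n/2$. This is possible except with probability $e^{-n/6}\le\alpha/3$. In both situations we thus have a Poisson process of intensity $nc'\varphi$, where $c'$ lies in an interval $[c_1,c_2]\subset(0,\infty)$ determined by $A,B,K$. Split it into two independent halves. The number of points of the first half in $E\times[A/2,A]\subset S$ gives, by~(\ref{bern}), an estimator $\hat c\in[c_1,c_2]$ with $|c'/\hat c-1|\le C\sqrt{\ell/n}$, except with probability $\alpha/3$.

Keep each point of the second half above $A/2$ with probability $c_1/(K\hat c\varphi)$. Replace the points below $A/2$ by simulated ones of intensity $s=nc_1/(2K)$. Given such a $\hat c$, the law $P'$ of the result satisfies
\[
\int\Big(\frac{dP'}{dP_f}\Big)^2dP_f\le\exp\big(sB(c'/\hat c-1)^2\big)\le e^{C\ell}.
\]
By the Cauchy--Schwarz inequality, an event of $P_f$-probability at most $\alpha^{C_1}$ has $P'$-probability at most $\alpha/3$ if $C_1$ is large. Finally $r^0_s\le r^0_{n/C_1}$ by thinning.
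\end{proof}

2. We now construct the weight. Two consequences of (H.1) will be used. The map $f\mapsto\delta_f(x)$ is concave, since convex combinations of admissible pairs in~(\ref{depth}) are admissible. Moreover, for $f,f'\in\F$ and $a\ge1$,
\begin{equation}
\label{scale}
n\int|f-f'|\,d\nu\le a\quad\Longrightarrow\quad f-f'\le a\,\delta_f,
\end{equation}
as one sees by considering $f+(f'-f)/a$.

\begin{lemma}
\label{dual}
Suppose that {\rm(H.1)} holds and that $\omega=\omega_n(T,\ell)$ is finite. There are a bounded function $w$ and a number $t_0$ such that, for all $f\in\F$ and all measurable $v$ with $0\le v\le\delta_f$,
\[
\Big|T(f)-t_0-\int wf\,d\nu\Big|\le\frac\omega2,\qquad
\|w\|_\infty\le\frac{n\omega}{\ell},\qquad
\int w^2v\,d\nu\le\frac{n\omega^2}{\ell}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the set of $g\in L^1(\nu)$ such that $n\int g^2/(\delta_f+|g|)\,d\nu\le\ell$ for some $f\in\F$. The function $(g,\delta)\mapsto g^2/(\delta+|g|)$ is non-increasing in $\delta$. It is jointly convex, being the perspective of the convex function $t^2/(1+|t|)$. Hence $\mathcal H$ is convex. It is also symmetric and contains the ball of radius $\ell/n$ of $L^1(\nu)$.

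The function
\[
\Theta(g)=\sup\{T(f_1-f_0):\ f_0,f_1\in\F,\ f_1-f_0-g\in\mathcal H\}
\]
is therefore concave on $L^1(\nu)$. It satisfies $\Theta(0)=\omega$, and $\Theta\ge0$ on the neighborhood $\mathcal H$ of $0$. So it is continuous at $0$ and has a supergradient $w\in L^\infty(\nu)$ there: $\Theta(g)\le\omega+\int wg\,d\nu$ for all $g$.

Taking $g=f_1-f_0$ shows that the oscillation of $T(f)-\int wf\,d\nu$ over $\F$ is at most $\omega$. Let $t_0$ be the midpoint of its range. Taking $g\in\mathcal H$ shows that $|\int wg\,d\nu|\le\omega$ on $\mathcal H$, which gives the bound on $\|w\|_\infty$. If $\int w^2v\,d\nu>0$, choose $a>0$ with $na^2\int w^2v\,d\nu=\ell$. Then $awv\in\mathcal H$, and the last bound follows.
\end{proof}

3. The envelope is controlled by a counting argument of the kind used for sample compression (Littlestone and Warmuth~(1986)).

\begin{lemma}
\label{greedy}
Assume {\rm(H.1)--(H.3)} and put $\lambda=\log(2eN)$. Let $\hat f$ be given by {\rm(\ref{env})} for a process of intensity $s\le n$, and let $t>0$. With probability at least $1-e^{-t}$, there is $f^*\in\F$ such that
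\[
\hat f\le f^*\le f,\qquad s\int(f-f^*)\,d\nu\le2t,\qquad f^*-\hat f\le\frac{2\lambda n}{s}\,\delta_{f^*}.
\]
\end{lemma}

\begin{proof}
Start with $f^*=f$. As long as some $j\in J$ satisfies $s\int(f^*-b_j)_+\,d\nu>2\lambda$, replace $f^*$ by $f^*\wedge b_j$. When this stops, $f^*\in\F$ and $\hat f\le f^*\le f$. Applying~(\ref{scale}) to $f^*$ and $f^*\wedge b_j$ for each $j\in J$ gives the last inequality.

Let $j_1,\dots,j_k$ be the indices used, and let
\[
a=s\int\big(f-\min_ib_{j_i}\big)_+d\nu=s\int(f-f^*)\,d\nu,
\]
so that $a\ge2\lambda k$. The set $\{\min_ib'_{j_i}(x)<y\le f(x)\}$ contains no point, and its mean number of points is at least $a-k$. For a fixed sequence of indices with $a\ge\max(2\lambda k,2t)$, this event has probability at most $e^{-t-(\lambda-1)k}$. The sum over all sequences is at most $e^{-t}\sum_{k\ge1}N^k(2N)^{-k}=e^{-t}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thmain}]
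We may assume that $\omega=\omega_n(T,\ell)$ is finite. By Lemma~\ref{reduce}, it suffices to work with two independent processes of intensity $s=n/(2C_1)$ and to reach the error probability $\alpha^{C_1}$. Take $w$ and $t_0$ from Lemma~\ref{dual}, and let $t=(C_1+1)\ell$. On the event of Lemma~\ref{greedy},
\[
\int w^2(f-\hat f)\,d\nu\le\frac{2t}{s}\Big(\frac{n\omega}\ell\Big)^2+\frac{2\lambda n}s\,\frac{n\omega^2}\ell\le C\lambda\,\frac{n\omega^2}{\ell}.
\]
Given the first process, the estimator~(\ref{est}) has mean $t_0+\int wf\,d\nu$. By~(\ref{bern}) and Lemma~\ref{dual}, $|\hat T-T(f)|\le C\sqrt\lambda\,\omega$, except with probability $3e^{-t}\le\alpha^{C_1}$.
\end{proof}

4. We turn to the random frontier. The prior is tilted so that dents and observations interact only by mutual exclusion, as in the model of Widom and Rowlinson~(1970). Separating overlapping sets by independent random shifts, at a logarithmic cost, is a known device in graph decomposition (Miller {\it et al}~(2013)).

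\medskip
\begin{proof}[Proof of Proposition~\ref{mask}]
a) {\it The prior.} Put $p=\log(eM)\ge1$. Let $V(t)=-8\log(1-t_+^p)$ for $t<1$, and $V(t)=\infty$ for $t\ge1$. This function is convex and non-decreasing. Let $\gamma$ be the law on $[0,1]$ with $\gamma([t,\infty))=e^{-V(t)}$.

Write $F_\xi=u-\Psi_\xi=\min_j(u-\psi_j+\xi_j\sigma)$ and $S_\xi=\{0\le y\le F_\xi(x)\}$, and let $|\cdot|$ denote the measure $\nu(dx)dy$. Take
\[
\pi(d\xi)\ \propto\ e^{s|S_\xi|}\,\gamma^{\otimes N}(d\xi).
\]
For $z=(x,y)\in E\times\R$, put
\[
t_j(z)=\frac{y-u(x)+\psi_j(x)}{\sigma(x)},\qquad V_j(z)=V(t_j(z)).
\]
Where $\sigma(x)=0$, put $V_j(z)=0$ if $y\le u(x)$, and $V_j(z)=\infty$ otherwise. Under $\gamma^{\otimes N}$, a finite configuration $\eta$ lies below $F_\xi$ with probability $e^{-U(\eta)}$, where
\[
U(\eta)=\sum_{j=1}^N\max_{z\in\eta}V_j(z),\qquad U(\emptyset)=0.
\]

Let $\Pi$ be the Poisson law of intensity $s$ on a bounded strip containing all the supports. The density of $P_F$ with respect to $\Pi$ is a constant, not depending on $F$, times $e^{-s\int Fd\nu}\one\{\eta\mbox{ lies below }F\}$. Hence $Q_0=\int P_{F_\xi}\pi(d\xi)$ and $Q_\pm$ have the densities
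\begin{equation}
\label{dens}
Z^{-1}e^{-U(\eta)}\qquad\mbox{and}\qquad Z^{-1}e^{\mp s\int g\,d\nu}\,e^{-U(\eta\mp g)},
\end{equation}
with the same constant $Z$. Here $\eta+g$ is obtained by moving each point $(x,y)$ to $(x,y+g(x))$.

\smallskip
b) {\it Moving one point at a time.} Fix the abscissas $x_i$ of $\eta$ and put $g_i=g(x_i)$. Then $U$ is a convex function of the vector $y$ of ordinates. Suppose that $U(y)<\infty$, and let $e_i$ be the coordinate vectors. If all the coordinates of $v$ have the same sign, then
\[
U(y+v)-U(y)\le\sum_i\big(U(y+v_ie_i)-U(y)\big).
\]
It suffices to check this for each maximum in $U$. When points are raised, the maximum increases by the largest of the individual increases. When points are lowered, at most one individual decrease is non-zero, and the joint decrease is at least as large.

Now $y+g$ is the midpoint of $y+2g_+$ and $y-2g_-$. Convexity therefore gives
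\[
U(y+g)-U(y)\le\frac12\sum_i\big(U(y+2g_ie_i)-U(y)\big).
\]
Add the same inequality for $-g$. With $h=2|g|$ and
\[
\Delta_i=U(y+h_ie_i)+U(y-h_ie_i)-2U(y)\ge0,
\]
we obtain from~(\ref{dens})
\begin{equation}
\label{aff}
\rho:=\int\sqrt{dQ_+dQ_-}\ \ge\ \Ex_{Q_0}\exp\Big(-\frac14\sum_i\Delta_i\Big).
\end{equation}

\smallskip
c) {\it Removing the highest points.} Put $\bar V=\sum_jV_j$ and $G=e^{-\bar V/4}$. Let
\[
\bar D(x,y)=\bar V(x,y+h(x))-\bar V(x,y),
\]
with $\bar D=\infty$ when the first term is infinite. By convexity $\bar D$ is non-decreasing in $y$. So the section of $\Gamma=\{\bar D>1\}$ at $x$ is a half-line, whose lower end we call $y^*(x)$. Let $\Ex'$ denote expectation under the joint law of $(\xi,\eta)$ defining $Q_0$, conditioned on $\eta\cap\Gamma=\emptyset$. The law $\pi'$ of $\xi$ is then proportional to $e^{s|S_\xi\setminus\Gamma|}\gamma^{\otimes N}(d\xi)$. Since $Q_0(\eta\cap\Gamma=\emptyset)=\int e^{-s|S_\xi\cap\Gamma|}\pi(d\xi)$, two applications of Jensen's inequality in~(\ref{aff}) give
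\begin{equation}
\label{jensen}
-\log\rho\le s\int|S_\xi\cap\Gamma|\,\pi(d\xi)+\frac14\,\Ex'\sum_i\Delta_i .
\end{equation}

We claim that, for all $z=(x,y)$,
\begin{equation}
\label{onepoint}
\pi(y\le F_\xi(x))\le G(z)^2,\qquad\pi'(y\le F_\xi(x))\le G(z)^2.
\end{equation}
Indeed $\Psi_\xi=\max_j(\psi_j-\xi_j\sigma)_+$, so changing $\xi_j$ changes $F_\xi$ by at most $\psi_j$. The densities of $\pi$ and $\pi'$ with respect to $\gamma^{\otimes N}$ then change by a factor at most $e^{1/2}<2$. Thus, given the other coordinates, the hazard rate of $\xi_j$ is at least $V'/2$, and $\{\xi_j\ge t\}$ has conditional probability at most $e^{-V(t)/2}$. Successive conditioning yields~(\ref{onepoint}).

\smallskip
d) {\it The second differences.} Put
\[
W(z)=U(\eta\cup\{z\})-U(\eta)=\sum_j\Big(V_j(z)-\max_{\eta}V_j\Big)_+ .
\]
Given $\eta$, the vector $\xi$ has the law $\gamma^{\otimes N}$ conditioned on $\eta\subset S_\xi$. Hence $\Ex'e^{-W(z)}=\pi'(y\le F_\xi(x))\le G(z)^2$.

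We now omit $x$ from the notation and put $D(y)=W(y+h)-W(y)$. On $(-\infty,y^*)$ the function $D$ is non-decreasing, vanishes near $-\infty$, and satisfies $0\le D\le\bar D\le1$. Mecke's formula for $\Pi$, together with~(\ref{dens}), gives
\[
\Ex'\sum_i\Delta_i\le s\int\Ex'\int_{-\infty}^{y^*}\big(D(y)-D(y-h)\big)e^{-W(y)}\,dy\,d\nu ,
\]
where the inequality only comes from including negative ordinates. After a translation of the second term, the inner integral equals
\[
\int_{-\infty}^{y^*-h}D\,(1-e^{-D})\,e^{-W}dy+\int_{y^*-h}^{y^*}D\,e^{-W}dy
\ \le\ \int_{-\infty}^{y^*}\big(1\wedge\bar D(y+h)\big)^2e^{-W(y)}\,dy.
\]
We used that $\bar D(y+h)>1$ for $y>y^*-h$. The same fact and~(\ref{onepoint}) bound the first term of~(\ref{jensen}) by the corresponding integral over $y>y^*$. Altogether,
\[
-\log\rho\le s\int\!\!\int_\R\big(1\wedge\bar D(y+h)\big)^2G(y)^2\,dy\,d\nu .
\]
Where $G(y)>0$, we have $\bar D(y+h)\le-4\log a$ with $a=G(y+2h)/G(y)\in[0,1]$. Since $1\wedge(-4\log a)\le5(1-a)$,
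\begin{equation}
\label{Gbound}
-\log\rho\le25\,s\int\!\!\int_\R\big(G(y)-G(y+2h)\big)^2\,dy\,d\nu .
\end{equation}

\smallskip
e) {\it Conclusion.} The function $G$ decreases from $1$ to $0$, so $\int_\R(G(y)-G(y+2h))\,dy=2h$. Suppose that $\sigma(x)>0$. Then $G=0$ for $y\ge u$. For $y<u$ we have $G=\prod(1-t_j^p)^2$, the product being over the at most $M$ indices with $t_j>0$. It tends to $0$ as $y\uparrow u$, because some $\psi_j(x)$ equals $\sigma(x)$.

Put $v=\sum t_j^p$. Then $\sqrt G\le1-t_j^p$ for each $j$, and $\sqrt G\le e^{-v}$. By H\"older's inequality,
\[
|\partial_yG|=\frac{2p}\sigma\,G\sum\frac{t_j^{p-1}}{1-t_j^p}\le\frac{2p}{\sigma}\,e^{-v}M^{1/p}\,v^{1-1/p}\le\frac{2ep}{\sigma}.
\]
The inner integral in~(\ref{Gbound}) is thus at most $4|g|\min(1,8ep|g|/\sigma)$. Since $800e<2200$, the result follows.
\end{proof}

5. The variable $T(\Psi_\xi)$ may fluctuate much more than $T(g)$. We cancel it by comparing two samples with the same $\xi$.

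\begin{lemma}
\label{two}
Let $s=C_1n$, and let $\alpha$ be as in Lemma~\ref{reduce}. Suppose that $s\int\psi_j\,d\nu\le1/4$ for all $j$, that $u-\Psi_\xi\pm g\in\F$ for all $\xi$, and that $s\,\mathcal I(g)\le10^{-6}\ell$. Then $r_n(T,\alpha)\ge T(g)$.
\end{lemma}

\begin{proof}
Otherwise, by Lemma~\ref{reduce}, there are $r<T(g)$ and $\hat T$ with $P_f(|\hat T-T(f)|>r)\le1.1\alpha$ for all $f\in\F$. Apply Proposition~\ref{mask} to the disjoint union of two copies of $E$. Use the same $u$ and $\psi_j$ on both copies, and the perturbation $g$ on the first copy and $-g$ on the second.

Let $\hat T_1$ and $\hat T_2$ be the estimates computed on the two copies. Under $Q_\pm$, the difference $\hat T_1-\hat T_2$ is within $2r$ of $\pm2T(g)$, except with probability $2.2\alpha$. Its sign is therefore a test with both errors at most $2.2\alpha$. The Cauchy--Schwarz inequality on each of the two decision regions gives $\rho\le\sqrt{8.8\alpha}\le e^{-\ell/40}$, as $\alpha\le1/10$. But Proposition~\ref{mask} gives $\rho\ge\exp(-4400\cdot10^{-6}\ell)$, a contradiction.
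\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thmain}]
Let $f,f_0,f_1$ be admissible in~(\ref{modulus}), and put $g=f_1-f_0$. Take as dents the functions $\psi_j=(f-b_j)_+/(8C_1)$, for those $j$ with $n\int(f-b_j)_+\,d\nu\le2$. Then $s\int\psi_j\,d\nu\le1/4$, and we may take $M=N$.

Let $f'$ be admissible in~(\ref{depth}), and let $j$ be given by (H.3) for $f'$ and $x$. Then $(f-b_j)_+\le|f-f'|+b_j'-b_j$, so $j$ is one of the selected indices. Also $f(x)-b_j(x)\ge f(x)-f'(x)$. Hence $\sigma\ge\delta_f/(8C_1)$.

By (H.1) and (H.2), the functions $f-a\psi_j$ and $f-a\sigma$ belong to $\F$ for $0\le a\le4$. Put $u=f/2+(f_0+f_1)/4-\sigma$. For $|\eps|\le1/4$, the function $u-\Psi_\xi+\eps g$ equals
\[
\min_j\Big\{\tfrac14(f-4\psi_j)+\tfrac14\big(f-4(1-\xi_j)\sigma\big)+(\tfrac14-\eps)f_0+(\tfrac14+\eps)f_1\Big\},
\]
so it belongs to $\F$.

Take $\eps=\eps_0/\sqrt{\log(eN)}$ with $\eps_0\le1/(8C_1)$. By~(\ref{huber}),
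\[
s\,\mathcal I(\eps g)\le s\,\eps_0\int\min(|g|,g^2/\delta_f)\,d\nu\le2C_1\eps_0\ell .
\]
With $\eps_0=10^{-6}/(2C_1)$, Lemma~\ref{two} gives $r_n(T,\alpha)\ge\eps\,T(g)$. It remains to take the supremum over $f,f_0,f_1$.
\end{proof}

\subsection{Proof of the results of section~\ref{star}}

For the class~(\ref{ball}), put $h=n^{-1/(\beta+m)}$, so that $\delta_n=h^\beta$ and $n\delta_nh^m=1$. Partition $E$ into cells by projecting radially a grid of mesh of order $h$ drawn on the faces of $[-1,1]^d$. Let $I$ be a cell or a geodesic ball of radius $h$, and let $\|g\|_\beta\le2L$. In coordinates rescaled by $h$, the function $g/\delta_n$ on $I$ is a polynomial of degree less than $\beta$ plus a remainder of bounded H\"older norm. All norms on such polynomials are equivalent. This gives a constant $C_0$ with the following two properties.

\smallskip
\noindent(L.1) $I$ can be cut into at most $C$ pieces of measure $\asymp h^m$, not depending on $g$, such that if $R=\sup_I|g|\ge C_0\delta_n$, then $g\ge R/2$ on some piece or $g\le-R/2$ on some piece.

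\noindent(L.2) If $\sup_I|g|\le C_0\delta_n$, the rescaled function $g/\delta_n$ has H\"older norm at most $C$ on $I$.
\smallskip

By (L.1), $n\int|g|\,d\nu\le1$ implies $\|g\|_\infty\le C\delta_n$, so $\delta_f\le C\delta_n$ for all $f$. Subtracting from $\bar f$ a smooth bump of radius $h$ and height $\delta_n/C$ shows that $\delta_{\bar f}\ge\delta_n/C$. This proves the first assertion of Theorem~\ref{thholder}. The next lemma replaces the envelope.

\begin{lemma}
\label{mgf}
For the class {\rm(\ref{ball})} and a known intensity of order $n$, there are estimators $\hat T_w$, linear in $w$, and a constant $\eps>0$ such that
\[
\log\Ex\exp\Big(\hat T_w-\int wf\,d\nu\Big)\le C\,\frac{\delta_n}n\int w^2d\nu
\qquad\mbox{whenever }\|w\|_\infty\le\eps n .
\]
\end{lemma}

\begin{proof}
Split the data into three independent processes of intensity $s\asymp n$, and extend each to $y<0$ by simulation. We work in one cell $I$, whose pieces are denoted by $I'$, and then add the independent contributions of the cells.

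\smallskip
a) From the first process define, for $f'\in\F$,
\[
e(f')=\max_{I'}\Big|\max_{X_i\in I'}\big(Y_i-f'(X_i)\big)\Big|.
\]
Choose $\tilde f$, in a countable uniformly dense subset of $\F$, with $e(\tilde f)\le\inf_\F e+\delta_n$. Put $g=f-\tilde f$ and $R=\sup_I|g|$. If $R\ge C_0\delta_n$, then (L.1) gives $e(\tilde f)\ge R/2-e(f)$. Therefore $R\le\max(C_0\delta_n,\,4e(f)+2\delta_n)$. Since $e(f)$ is the maximum of at most $C$ exponential variables with means of order $\delta_n$,
\begin{equation}
\label{tail}
P(R\ge t\delta_n)\le Ce^{-t/C},\qquad t>0.
\end{equation}
From now on ordinates are measured from $\tilde f$, so that the frontier is $g$.

\smallskip
b) For $k\ge0$ let $R_k=2^kC_0\delta_n$. Let $O^+_{I',k}$ and $O^-_{I',k}$ be the indicators that the second process meets $I'\times[R_k/4,R_k/2]$ and $I'\times[-R_k/2,-R_k/4]$ respectively. Put
\[
\chi_k=1-\prod_{I'}\Big(1-\frac{O^+_{I',k}}{1-e^{-s\nu(I')R_k/4}}\Big)O^-_{I',k}.
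\]
Then $|\chi_k|\le C$, and all the factors are independent given $\tilde f$. If $R\ge R_k$, one of them has conditional mean zero by (L.1), so $\Ex(\chi_k\mid\tilde f)=1$. If $4R<R_k$, the upper boxes lie outside the support and the lower ones inside, so $P(\chi_k\ne0\mid\tilde f)\le Ce^{-2^k/C}$.

Let $\kappa$ be the least $k$ such that $R_k>4R$ and $\chi_i=0$ for all $i\ge k$. With~(\ref{tail}) we get
\begin{equation}
\label{kappa}
P(\kappa>k)\le Ce^{-2^k/C}.
\end{equation}
Define $\phi(y)=1$ for $y>-R_0$, and $\phi(y)=\chi_k$ for $-R_{k+1}<y\le-R_k$. Then $|\phi|\le C$ and $\phi=0$ below $-R_\kappa$. Moreover $\Ex(\phi(y)\mid\tilde f)=1$ for all $y\ge-R$.

\smallskip
c) With the third process, estimate $\int_Iwf\,d\nu$ by
\[
\int_Iw\tilde f\,d\nu+\frac1s\sum_{X_i\in I}w(X_i)\phi(Y_i)-\int_Iw\,d\nu\int_{-\infty}^0\phi(y)\,dy,
\]
and let $\zeta$ be the error. Given the first two processes, its mean is
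\[
\int_Iw(x)\int_0^{g(x)}(\phi(y)-1)\,dy\,\nu(dx).
\]
Hence $\Ex\zeta=0$.

Let $\mu$ be the sum of $nR_\kappa\nu|_I$ and of unit masses at the abscissas $X_i\in I$ with $Y_i>-R_\kappa$. Given the first two processes, these abscissas form a Poisson process with mean measure at most $2sR_\kappa\nu|_I$. Also $nR_\kappa\nu(I)\le C2^\kappa$ and $|\zeta|\le Cn^{-1}\int|w|\,d\mu$. If $\|w\|_\infty\le\eps n$ with $\eps\le1$, the Cauchy--Schwarz inequality gives
\[
\zeta^2e^{|\zeta|}\le Cn^{-2}\,\mu(I)\,e^{C\eps\mu(I)}\int w^2d\mu .
\]
By Mecke's formula, the conditional mean of the right-hand side is at most
\[
C\,4^\kappa e^{C\eps2^\kappa}\,\frac{\delta_n}{n}\int_Iw^2d\nu .
\]
By~(\ref{kappa}), $\Ex(4^\kappa e^{C\eps2^\kappa})\le C$ for small $\eps$. We conclude with $e^\zeta\le1+\zeta+\zeta^2e^{|\zeta|}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thholder}]
a) {\it Upper bound.} We may assume that $0<\omega=\omega_n(T,\ell)<\infty$, since $T$ is constant on $\F$ if $\omega=0$. Take $w$ and $t_0$ from Lemma~\ref{dual}. As $\delta_{\bar f}\ge\delta_n/C$, we have $\delta_n\int w^2d\nu\le Cn\omega^2/\ell$. Apply Lemma~\ref{mgf} to the weights $\pm\eps\ell w/\omega$. Markov's inequality gives
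\[
P\Big(\Big|\hat T_w-\int wf\,d\nu\Big|>a\omega\Big)\le2e^{(C-\eps a)\ell}\le\alpha^{C_1}
\]
for a large constant $a$. Lemma~\ref{reduce}, applied to $t_0+\hat T_w$, gives $r_n(T,\alpha)\le C\omega$.

\smallskip
b) {\it Lower bound.} Let $g=f_1-f_0$ be admissible in~(\ref{modulus}). Then $\|g\|_\beta\le2L$ and $n\int g^2/(\delta_n+|g|)\,d\nu\le C\ell$. Take a smooth partition of unity $(\theta_j)$ subordinate to balls $I_j$ of radius $h$ with bounded overlap, the derivatives of order $i$ being $O(h^{-i})$. Color the balls with $i_0\le C$ colors, so that the doubled balls of one color are at distance at least $h$ from each other. Call $j$ small if $\sup_{I_j}|g|\le C_0\delta_n$, and put
\[
g_i=g\sum_{j\ \mathrm{small,\ of\ color}\ i}\theta_j\quad(1\le i\le i_0),\qquad g_0=g-\sum_{i\ge1}g_i .
\]
By (L.2), $\|g_i\|_\beta\le C$ for $i\ge1$, and hence also for $i=0$. By (L.1),
\[
\int|g_0|\,d\nu\le\sum_{j\ \mathrm{not\ small}}\int_{I_j}|g|\,d\nu\le C\int\frac{g^2}{\delta_n+|g|}\,d\nu\le\frac{C\ell}n .
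\]

Choose $i$ with $T(g_i)\ge T(g)/(i_0+1)$. If $i=0$, use the single dent $0$. Otherwise, for each $j$ of color $i$, let $\psi_j$ be a smooth bump supported by the doubled ball and equal to $\eps_1\delta_n$ on $I_j$. In both cases $M=1$ and $\Psi_\xi=\sum(1-\xi_j)\psi_j$. For a small constant $\eps_1$,
\[
\|\Psi_\xi\|_\beta\le L/2,\qquad C_1n\int\psi_j\,d\nu\le1/4,\qquad n\,\mathcal I(g_i)\le C\ell .
\]
Since $\mathcal I(\eps_2g_i)\le\eps_2\mathcal I(g_i)$ for $\eps_2\le1$, Lemma~\ref{two} applies to $u=\bar f$ and $\eps_2g_i$ for a small constant $\eps_2$. Thus $r_n(T,\alpha)\ge T(g)/C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corstar}]
Let $t$ be the right-hand side of~(\ref{rate}), and put $b=t^{1/\beta}$. Then
\begin{equation}
\label{balance}
\ell/n=b^q\min(t,t^2/\delta_n),
\end{equation}
and $b\le1/2$ because $\ell\le n/C$. Let $x''\in\R^q$ be the component of $x$ orthogonal to $H$. The tube $\mathcal T=\{|x''|\le b\}$ has measure of order $b^q$.

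Let $\theta$ be a smooth non-negative function supported by the unit ball, with $\theta(0)=1$. For a small constant $\eps$, the choice $f=f_0=\bar f$ and $f_1=\bar f+\eps t\,\theta(x''/b)$ is admissible in~(\ref{modulus}), by~(\ref{huber}) and~(\ref{balance}). Hence $\omega_n\ge\eps t$.

Conversely, let $f$ and $g=f_1-f_0$ be admissible, and put $a=\int_{\mathcal T}|g|\,d\nu$. Taylor's formula in $x''$ and the equivalence of norms on polynomials give $|T_k(g)|\le Ct+Cb^{-q}a$. We also have
\begin{equation}
\label{tube}
\int_{\mathcal T}\delta_f\,d\nu\le Cb^q\delta_n .
\end{equation}
So the Cauchy--Schwarz inequality yields $a^2\le(\ell/n)(Cb^q\delta_n+a)$. By~(\ref{balance}), $a\le Cb^qt$. Thus $\omega_n\asymp t$, and Theorem~\ref{thholder} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corconc}]
We keep the preceding notation, now with $b=t$ and $n\delta_n^{1+q+k/2}=1$. By Theorem~\ref{thmain}, it suffices to show that $\omega_n\asymp t$.

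For a small constant $\eps$, let $f=f_1=B-\eps(|x'|^2+|x''|)$ and $f_0=f-\eps(t-|x''|)_+$. Both belong to $\F$. For each $x_0'\in[-1,1]^k$, the function
\[
f-\eps\big(2\delta_n-|x'-x_0'|^2-|x''|\big)_+
\]
is the minimum of $f$ and an affine function, and it is admissible in~(\ref{depth}). Hence $\delta_f\ge\eps\delta_n$ on $\{|x''|\le\delta_n\}$. Use the quadratic bound in~(\ref{huber}) if $t\le\delta_n$, and the linear one otherwise. With~(\ref{balance}), this shows that $f,f_0,f_1$ are admissible in~(\ref{modulus}). Thus $\omega_n\ge\eps t$.

The reverse inequality follows as in Corollary~\ref{corstar}, once~(\ref{tube}) is proved for every $f\in\F$. Let $f'$ be admissible in~(\ref{depth}). Let $\psi$ be $f$ minus an affine function of slope at most $L$ supporting $f'$ at $x$. Then $\psi$ is $2L$-Lipschitz, $\psi\le f-f'$, and equality holds at $x$.

Put $\varrho=\sqrt{\delta_n}$. Let $I'\times I''$ be the intersection of $E$ with the box centered at $x$ whose half-sides are $\varrho$ in the first $k$ directions and $\delta_n$ in the others. Its measure is of order $1/(n\delta_n)$, so the mean of $\psi$ over it is at most $C\delta_n$. By the Lipschitz property, the same holds over $I'\times\{x''\}$. Hence
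\[
f(x)-f'(x)\le C\delta_n+\Big(\psi(x)-\frac1{\mathrm{vol}(I')}\int_{I'}\psi(z,x'')\,dz\Big).
\]
The last bracket is at most $C\varrho$. So the points $x'$ outside $\Omega=[-1+\varrho,1-\varrho]^k$ contribute at most $C\delta_n$ to $\int\delta_f(x',x'')\,dx'$.

For $x'\in\Omega$ the affine part cancels, and the bracket is the mean over $v\in[-\varrho,\varrho]^k$ of
\[
\tfrac12\big(d_v(x'-v)-d_v(x')\big),\qquad\mbox{where }\ d_v(z)=f(z+v,x'')-f(z,x'').
\]
Its integral over $\Omega$ is at most $C\varrho^2$, because $|d_v|\le L|v|$ and the symmetric difference of $\Omega$ and $\Omega-v$ has volume at most $C|v|$. Therefore $\int\delta_f(x',x'')\,dx'\le C\delta_n$ for all $x''$, which gives~(\ref{tube}).
\end{proof}

\bigskip
\noindent{\large\bf References}
\begin{description}

\item Arias-Castro, E., Pateiro-L\'opez, B. and Rodr\'{\i}guez-Casal, A. (2016) Minimax estimation of the volume of a set with smooth boundary. arXiv:1605.01333.

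\item Baldin, N. (2017) The wrapping hull and a unified framework for volume estimation. arXiv:1703.01658.

\item Baldin, N. and Rei\ss, M. (2016) Unbiased estimation of the volume of a convex body. {\em Stochastic Processes and their Applications}, {\bf 126}, 3716--3732.

\item B\'ar\'any, I. and Larman, D. G. (1988) Convex bodies, economic cap coverings, random polytopes. {\em Mathematika}, {\bf 35}, 274--291.

\item Deprins, D., Simar, L. and Tulkens, H. (1984) Measuring labor efficiency in post offices. In {\em The Performance of Public Enterprises: Concepts and Measurements}, North Holland, Amsterdam.

\item Donoho, D. L. (1994) Statistical estimation and optimal recovery. {\em Annals of Statistics}, {\bf 22}, 238--270.

\item Donoho, D. L. and Liu, R. C. (1991) Geometrizing rates of convergence, II. {\em Annals of Statistics}, {\bf 19}, 633--667.

\item Gayraud, G. (1997) Estimation of functionals of density support. {\em Mathematical Methods of Statistics}, {\bf 6}, 26--46.

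\item Geffroy, J. (1964) Sur un probl\`eme d'estimation g\'eom\'etrique. {\em Publications de l'Institut de Statistique de l'Universit\'e de Paris}, {\bf XIII}, 191--200.

\item Girard, S. and Menneteau, L. (2011) Smoothed extreme value estimators of non-uniform point processes boundaries with application to star-shaped supports estimation. arXiv:1103.6112.

\item Juditsky, A. and Nemirovski, A. (2009) Nonparametric estimation by convex programming. {\em Annals of Statistics}, {\bf 37}, 2278--2300.

\item Kallenberg, W. (1983) On moderate deviation theory in estimation. {\em Annals of Statistics}, {\bf 11}, 498--504.

\item Korostelev, A. P. and Tsybakov, A. B. (1993) {\em Minimax Theory of Image Reconstruction.} Lecture Notes in Statistics, {\bf 82}, Springer, New York.

\item Last, G. and Molchanov, I. (2022) Poisson hulls. arXiv:2212.02150.

\item Last, G. and Penrose, M. (2017) {\em Lectures on the Poisson Process.} Cambridge University Press.

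\item Littlestone, N. and Warmuth, M. (1986) Relating data compression and learnability. Technical report, University of California, Santa Cruz.

\item Miller, G. L., Peng, R. and Xu, S. C. (2013) Parallel graph decompositions using random shifts. {\em Proceedings of the 25th ACM Symposium on Parallelism in Algorithms and Architectures}, 196--203.

\item Rei\ss, M. and Selk, L. (2017) Efficient estimation of functionals in nonparametric boundary models. {\em Bernoulli}, {\bf 23}, 1022--1055.

\item Rei\ss, M. and Wahl, M. (2019) Functional estimation and hypothesis testing in nonparametric boundary models. {\em Bernoulli}, {\bf 25}, 2597--2619.

\item Reynaud-Bouret, P. (2003) Adaptive estimation of the intensity of inhomogeneous Poisson processes via concentration inequalities. {\em Probability Theory and Related Fields}, {\bf 126}, 103--153.

\item Widom, B. and Rowlinson, J. S. (1970) New model for the study of liquid-vapor phase transitions. {\em Journal of Chemical Physics}, {\bf 52}, 1670--1684.

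\end{description}

\end{document}
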